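# Memoryless Queries Are Nearly Optimal for Distinguishing Capability Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Active assessment of a black-box AI (BBAI) system relies on queries that tell competing models of its capabilities apart. A query fixes one start state and one state-to-capability policy, and repeats them. It cannot react to the evidence it has collected. We ask how much distinguishing power this restriction costs, measured by the total variation distance between observed trajectories. We prove that the cost is a universal constant. For any two models, any horizon, and any number of runs, some query attains $1/20$ of the advantage of the best fully adaptive experiment. With $128$ times as many runs, some query attains all of it. A query meeting the first guarantee is found by solving a few ordinary discounted MDPs. The freedom to choose the start state is essential. Without it, the loss at advantage $a$ is unbounded but at most $O(\log(1/a))$, and its worst case is $\Theta(\sqrt{\log(1/a)})$ for models that differ only in side effects.

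## 1 Introduction

We study how much memory an evaluator needs to decide which of two capability models describes a BBAI. Bramblett et al. (2025) learn such models with Monte Carlo Query Synthesis (MCQS). Their queries are triples $\langle x_0,\pi,n\rangle$: revert the simulator to a state $x_0$, follow a policy $\pi$ from symbolic states to capabilities, and do so $n$ times. They look for good queries by tree search over pairs of predicted state distributions, and their implementation goes beyond this definition by executing history-dependent policies. It is natural to ask whether such triples are expressive enough, and whether a search over distributions is necessary.

There are reasons to expect a large loss. The value of an observation depends on the likelihood ratio accumulated so far. A small statistical bias helps while the models are tied, whereas a rare decisive event can overturn a lead. The best capability also depends on the time remaining. A memoryless policy sees neither quantity. Adaptivity is known to help even without dynamics (Harrow et al. 2010). In that setting, comparing experiments through the Hellinger distance only converts an adaptive advantage $a$ into a nonadaptive advantage of order $a^2$.

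Our main result is that the loss is nevertheless bounded by an absolute constant. It rests on two observations. First, averaging a test over a window of likelihood thresholds removes the dependence on accumulated evidence and leaves an additive reward. Second, a query may start in the state of highest value. No later state then has much more to offer than the start did, which controls both the deadline and the evidence. Fig. 1 summarizes the results.

| Start state | Test observes | Models | Worst-case ratio of adaptive to memoryless advantage |
|---|---|---|---|
| Chosen | Trajectories | Arbitrary | Between $3/2$ and $20$ |
| Fixed | Trajectory | Differ in side effects | $\Theta(\sqrt{\log(1/a)})$ |
| Fixed | Trajectory | Arbitrary | $\Omega(\sqrt{\log(1/a)})$ and $O(\log(1/a))$ |
| Chosen | Final state only (for the query) | Arbitrary | $\Theta(H)$ |

*Figure 1: The cost of memoryless queries, where $a$ is the adaptive advantage and $H$ is the horizon. The first row covers any number of runs, and the others concern one run.*

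This paper contributes: (1) a comparison of queries with unrestricted experiments (Sec. 2); (2) Clipped Query Synthesis (CQS), which plans directly on the symbolic states (Sec. 3); (3) constant-factor guarantees for queries (Sec. 4.1); and (4) separations showing which features of a query those guarantees need (Sec. 4.2).

## 2 Formal Framework

Let $S$ be a finite set of symbolic states and $C$ a finite set of capabilities. Two capability models specify outcome distributions $P(\cdot\mid s,c)$ and $Q(\cdot\mid s,c)$ on $S$. Where a model has no applicable rule, we let it predict a special absorbing outcome. Outcomes depend only on the symbolic state and the capability, so we identify simulator states with symbolic states.

### 2.1 Query Design Problem

Our benchmark is an evaluator that remembers everything.

**Definition 1.** An *experiment* is a rule that, given the outcomes so far, either stops or selects a pair $(s,c)$ and observes its outcome. It stops within a bounded number of steps. Its *advantage*, $\operatorname{adv}$, is the total variation (TV) distance between the laws of its transcript under $P$ and $Q$.

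With equal priors, the best test names the correct model with probability $(1+\operatorname{adv})/2$. Randomized experiments do no better, since recording the seed makes their advantage an average of deterministic ones. Adding steps never lowers the advantage.

A *run* is a sequence of steps in which each step starts from the preceding outcome. Let $A(n,H)$ be the largest advantage of an experiment with $n$ runs of at most $H$ steps. Every start state and every capability may depend on all earlier observations. We may assume that each run has exactly $H$ steps.

**Definition 2.** A *query* $\langle s,\pi,n\rangle$ with horizon $H$ makes $n$ independent runs of length $H$ from $s$, following a deterministic policy $\pi:S\to C$. Let $B(n,H)$ be the largest advantage of such a query.

Clearly $B(n,H)\le A(n,H)$. The query design problem is to find a query whose advantage is comparable to $A(n,H)$. If the simulator can revert only to a subset $S_0$, one can make the remaining states absorbing in both models. The comparison then concerns runs that end on leaving $S_0$.

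## 3 Clipped Query Synthesis

CQS reduces query design to reward maximization in the model $P$. We describe the reward first and then the choice of its one parameter.

### 3.1 Clipped Divergence as a Reward

The usual one-step distances are unsuitable rewards. Suppose one capability tosses a coin with heads probability $1/2+\varepsilon$ under $P$ and $1/2-\varepsilon$ under $Q$. A second reveals the model with probability $\eta$ and otherwise reveals nothing.

- If $\eta=3\varepsilon^2$ and $\varepsilon$ is small, Hellinger distance prefers the second capability. One execution then gives advantage $3\varepsilon^2$ instead of $2\varepsilon$.
- If $\eta=\varepsilon$, TV distance prefers the coin. Then $n\le1/\varepsilon$ executions give order $\sqrt n\,\varepsilon$ instead of order $n\varepsilon$.

The reward must therefore depend on the scale of the attainable advantage.

**Definition 3.** Fix $\theta>0$, and write $p=P(\cdot\mid s,c)$ and $q=Q(\cdot\mid s,c)$. Let $u(s')$ be $\ln(p(s')/q(s'))$ clipped to $[-\theta,\theta]$. The *clipped divergence* is
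$$r_\theta(s,c)=\sum_{s':\,p(s')+q(s')>0}\Big[p(s')u(s')-q(s')\big(e^{u(s')}-1\big)\Big].$$

This is the variational formula for KL divergence (Nguyen, Wainwright, and Jordan 2010), restricted to test functions bounded by $\theta$.

### 3.2 Choosing the Scale

Set $\gamma=1-1/H$ and solve the discounted MDP
$$V_\theta(s)=\max_{c}\Big[r_\theta(s,c)+\gamma\sum_{s'}P(s'\mid s,c)V_\theta(s')\Big].$$
Let $\pi_\theta$ be a greedy policy, let $s_\theta$ maximize $V_\theta$, and put $v(\theta)=V_\theta(s_\theta)$. Call $\theta$ *feasible* if $n\,v(\theta)\ge\theta^2/4$.

Let $\delta$ be the largest one-step TV distance between the models. We assume $\delta>0$, since otherwise every advantage is zero. The scale $\delta$ is always feasible. CQS proceeds as follows.

1. If $4/3$ is feasible, set $\theta=4/3$.
2. Otherwise, bisect $[\delta,4/3]$ at geometric means, keeping a feasible lower end $\theta$ and an infeasible upper end $\theta_+$. Stop when $\theta_+\le1.04\,\theta$.
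3. Return $\theta$ and $\langle s_\theta,\pi_\theta,n\rangle$.

This solves $O(\log\log(4/\delta))$ MDPs, each on the original state space.

## 4 Results

### 4.1 Theoretical Results

CQS finds a nearly optimal query and also estimates what any evaluator could achieve. All proofs are in Appendix A.

**Theorem 1.** *For all $P,Q,n,H$, the output of CQS satisfies*
$$0.039\,\theta\le\operatorname{adv}\langle s_\theta,\pi_\theta,n\rangle\le A(n,H)\le0.78\,\theta .$$
*In particular, $B(n,H)\ge A(n,H)/20$.*

Some loss is unavoidable. In the example of Sec. 3.1, take $\eta=\varepsilon$, $n=2$ and $H=1$. Using either capability twice gives advantage at most $2\varepsilon$, while using each once gives $3\varepsilon-2\varepsilon^2$. Thus $20$ cannot be replaced by a number below $3/2$.

A constant multiple of the runs removes the loss, whether the advantage is close to $0$ or close to $1$.

**Theorem 2.** *For all $P,Q,n,H$, we have $B(128n,H)\ge A(n,H)$.*

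The case $H=1$ is the discrimination of two classical channels. There, $128N$ uses of one fixed input match any adaptive strategy with $N$ uses. Consequently, if reverting is free and only capability executions are counted, multi-step policies save at most a constant factor in separating two models.

### 4.2 Separations

We next address two questions: *(Q1) Does the query need to choose its start state?* and *(Q2) Does the test need the whole trajectory?*

*§Q1 (Fixed start state).* Let $a(s)$ be the supremum of the advantages of single runs from $s$, of any length. Let $b(s)$ be the corresponding supremum over queries $\langle s,\pi,1\rangle$ and all horizons.

Two models *differ only in side effects* if $S=Z\times Y$ and
$$P(z',y'\mid z,y,c)=K(z'\mid z,c)\,p(y'\mid z,c),\qquad Q(z',y'\mid z,y,c)=K(z'\mid z,c)\,q(y'\mid z,c).$$
They agree on the task dynamics $z$ and disagree on incidental outcomes $y$. Policies may read both components.

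**Theorem 3.** *Fix a start state $s_0$. Write $a=a(s_0)>0$, $b=b(s_0)$ and $\ell=1+\lceil\log_2(1/a)\rceil$.*

1. *For all models, $b\ge a/(40\,\ell)$.*
2. *If the models differ only in side effects, $b\ge a/(6000\sqrt\ell)$.*
3. *There are models differing only in side effects, with $\ell$ arbitrarily large, for which $b\le111\,a/\sqrt\ell$.*

*§Q2 (Final states).* The distinguishing MDP of MCQS scores state distributions. Let $F(H)$ be the largest TV distance between final-state laws of one run. The maximum is over start states, horizons at most $H$, and partial policies from $S$ to $C$, which stop where they are undefined.

**Theorem 4.** *For all models, $F(H)\ge A(1,H)/H$. For every $H$, some models with three states and one capability satisfy $F(H)\le4A(1,H)/H$.*

## 5 Related Work

The form of a query and the revertible simulator come from Bramblett et al. (2025). They prove convergence of the learned model and do not compare queries with adaptive experiments.

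The closest results concern channels. Hayashi (2009) proved that adaptivity does not improve asymptotic error exponents for classical channels, and Harrow et al. (2010) showed that it does help with finitely many uses. Bergh et al. (2022) give finite-length comparisons of type II error rates for quantum channels. Controlled sensing (Chernoff 1959; Nitinawarat and Veeravalli 2015) gives asymptotically optimal tests, including for Markovian observations. Theorems 1 and 2 allow dynamics and hold at every sample size, with constants independent of the models.

Pensia, Jog, and Loh (2024) showed that Hellinger distance does not determine sample complexity at small advantage. Avital et al. (2026) settled the equal-prior case through a constant-factor formula for TV distance between product distributions. Theorem 1 gives a formula of that kind for controlled Markov models, together with a design attaining it. We claim no novelty for its i.i.d. special case. Feng, Liu, and Liu (2024) approximate the TV distance between two given Markov chains. Raskin and Sankur (2014) and Kiefer and Tang (2020) study decision problems for pairs of MDPs.

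Our proofs draw on several classical ideas. These are the statistical information of DeGroot (1962) and its integrals (Liese and Vajda 2006), a scale defined by a self-consistent equation (Latała 1997), stopping arguments for martingales (Burkholder 1973), and discounted risk-sensitive recursions (Hansen and Sargent 1995).

## 6 Conclusions and Future Work

We showed that one start state and one memoryless policy capture a constant fraction of the power of any experiment separating two capability models, and that ordinary MDP planning finds them. Three questions remain open. The first is the best constant in Theorem 1. The second is the exact fixed-start loss for general models, which lies between orders $\sqrt\ell$ and $\ell$. The third is whether giving the policy a clock makes that loss constant.

## A Formal Proofs

Throughout, $\mathbb E$ and $\Pr$ refer to the model $P$. Steps are numbered from $0$, and step $t$ uses the pair $(s_t,c_t)$. If $\omega_t$ is the history before that step, put $\Lambda_t=\ln(Q(\omega_t)/P(\omega_t))\in[-\infty,\infty)$.

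### A.1 Bounding the Advantage by Additive Rewards

For distributions $p,q$ on a finite set, define their *profile*
$$g(x)=\min(1,e^x)-\sum_\omega\min\big(p(\omega),e^xq(\omega)\big),\qquad g(-\infty)=0 .$$
It equals $\sum(e^xq-p)^+$ for $x\le0$ and $\sum(p-e^xq)^+$ for $x\ge0$. We use three facts.

**(F1)** $g$ is nonnegative, nondecreasing on $(-\infty,0]$, and nonincreasing on $[0,\infty)$. Its maximum is $g(0)=\mathrm{TV}(p,q)$.

**(F2)** $g(x)\ge g(0)-|x|$. For $x\le0$, replacing $q$ by $e^xq$ removes mass $1-e^x\le|x|$. For $x\ge0$, use $(p-e^xq)^+\ge(e^{-x}p-q)^+$ and the same argument.

**(F3)** If $g_{s,c}$ is the profile of $P(\cdot\mid s,c)$ and $Q(\cdot\mid s,c)$, termwise integration gives $r_\theta(s,c)=\int_{-\theta}^{\theta}g_{s,c}$. By (F1), $r_\theta$ is nondecreasing in $\theta$, while $r_\theta/\theta$ is nonincreasing and at most $2g_{s,c}(0)$.

The profile of a transcript decomposes exactly over its steps.

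**Lemma 1.** *The profile $G$ of an experiment's transcript laws satisfies*
$$G(x)=\mathbb E\sum_t g_{s_t,c_t}(x+\Lambda_t).\tag{1}$$
*If stopping times divide the experiment into consecutive segments, then $\operatorname{adv}\le\sum_j\mathbb E\operatorname{adv}_j$. Here $\operatorname{adv}_j$ is the advantage of segment $j$, viewed as an experiment of its own given the history at its start.*

*Proof.* Let $\omega$ be a history after which the experiment selects $(s,c)$. If $P(\omega)>0$, then
$$\min\big(P(\omega),e^xQ(\omega)\big)-\sum_{s'}\min\big(P(\omega s'),e^xQ(\omega s')\big)=P(\omega)\,g_{s,c}\Big(x+\ln\frac{Q(\omega)}{P(\omega)}\Big).$$
If $P(\omega)=0$, the left side is zero. Summed over all nonterminal histories, the left side telescopes to $G(x)$, which gives (1). For the second claim, treat each segment as one step in the same identity, set $x=0$, and apply (F1). ∎

Averaging (1) over a window gives an upper bound that no longer involves $\Lambda_t$.

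**Lemma 2.** *Every experiment satisfies, for every $\theta>0$,*
$$\operatorname{adv}\le\frac1\theta\,\mathbb E\sum_t r_\theta(s_t,c_t)+\frac\theta4 .$$

*Proof.* The integral of $g_{s,c}$ over any interval of length $\theta$ is at most $r_\theta(s,c)$. This is clear if the interval lies in $[-\theta,\theta]$. Otherwise it lies on one side of $0$, and by (F1), sliding it until it touches $0$ does not decrease the integral. Now integrate (1) over $|x|\le\theta/2$. By (F2), the left side is at least $\theta\operatorname{adv}-\theta^2/4$. ∎

Conversely, reward collected while the models are nearly tied forces an advantage.

**Lemma 3.** *Let $\beta,\theta>0$. Let $\mathcal X$ be the event that $|\Lambda_t|>\beta$ for some $t$. Let $\tau$ be the first such time, or the end of the experiment if there is none. Then*
$$\mathbb E\sum_{t<\tau}r_\theta(s_t,c_t)\le2(\beta+\theta)\operatorname{adv},\qquad\Pr(\mathcal X)\le\Big(\frac2\beta+\frac\beta6\Big)\operatorname{adv}.$$

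*Proof.* Integrate (1) over $|x|\le\beta+\theta$ and use $G\le\operatorname{adv}$. For $t<\tau$, the argument $x+\Lambda_t$ sweeps an interval containing $[-\theta,\theta]$. The other terms are nonnegative. This proves the first bound.

Split $\mathcal X$ into $\mathcal X_-$ and $\mathcal X_+$ by the sign of $\Lambda_\tau$. Then $Q(\mathcal X_-)\le e^{-\beta}P(\mathcal X_-)$ and $Q(\mathcal X_+)\ge e^{\beta}P(\mathcal X_+)$. The two probabilities of any event differ by at most $\operatorname{adv}$, so
$$\Pr(\mathcal X)\le\Big(\frac1{1-e^{-\beta}}+\frac1{e^\beta-1}\Big)\operatorname{adv}=\coth(\beta/2)\operatorname{adv}.$$
Finally, $\coth x\le1/x+x/3$ for $x>0$. ∎

### A.2 Near-Optimality of CQS

We now apply these bounds to the MDP of Sec. 3.2. The choice of start state enters in part (ii).

**Lemma 4.** *Let $\theta>0$ and $v=v(\theta)$.*

*(i) $A(n,H)\le2nv/\theta+\theta/4$.*

*(ii) If $\beta>0$ and $\beta^2\le nv$, then*
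$$\operatorname{adv}\langle s_\theta,\pi_\theta,n\rangle\ge\frac{0.632\,\beta^2}{2\theta+4\beta+\beta^3/6}.$$

*Proof.* (i) Within any run, the Bellman equation gives $\mathbb E\,r_\theta(s_k,c_k)\le\mathbb EV_\theta(s_k)-\gamma\,\mathbb EV_\theta(s_{k+1})$. Since $0\le V_\theta\le v$, the sum over $k<H$ is at most $v+(1-\gamma)(H-1)v\le2v$. Sum over the runs and apply Lemma 2.

(ii) Let $D$ be the query's total discounted reward, with the discount restarted in each run. Each run contributes
$$V_\theta(s_\theta)-\gamma^H\,\mathbb EV_\theta(s_H)\ge(1-e^{-1})v$$
in expectation, so $\mathbb ED\ge0.632\,nv$. Given any history, each unfinished run contributes at most $v$ more in expectation, because $v$ is the largest value of any state. Splitting $D$ at the time $\tau$ of Lemma 3 gives
$$0.632\,nv\le2(\beta+\theta)\operatorname{adv}+nv\Big(\frac2\beta+\frac\beta6\Big)\operatorname{adv}.$$
Divide by $nv$ and use $nv\ge\beta^2$. ∎

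*Proof of Theorem 1.* By (F2) and (F3), a pair with one-step distance $\delta$ has $r_\delta\ge2\delta^2-\delta^2=\delta^2$. Hence $\delta$ is feasible, and CQS returns a feasible $\theta\le4/3$. Lemma 4(ii) with $\beta=\theta/2$ gives
$$\operatorname{adv}\langle s_\theta,\pi_\theta,n\rangle\ge\frac{0.158\,\theta}{4+\theta^2/48}\ge0.039\,\theta .$$
If $\theta=4/3$, then $A(n,H)\le1\le0.78\,\theta$. Otherwise, Lemma 4(i) at the infeasible scale $\theta_+$ gives $A(n,H)\le0.75\,\theta_+\le0.78\,\theta$. ∎

### A.3 Matching Adaptive Experiments with More Runs

For large advantages we use the *affinity* $\rho=\sum_\omega\sqrt{P(\omega)Q(\omega)}$ of the transcript laws. It multiplies over independent runs, does not increase when steps are added, and satisfies the standard inequalities $1-\rho\le\operatorname{adv}\le\sqrt{1-\rho^2}$.

**Lemma 5.** *Suppose $\delta<1$, and fix $H$. There are $w\ge0$, $s^*$ and $\pi$ such that every experiment with $n$ runs of length $H$ has affinity at least $e^{-2nw}$, while $\langle s^*,\pi,1\rangle$ has affinity at most $e^{-w/2}$.*

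*Proof.* Put $\phi(s'\mid s,c)=\sqrt{P(s'\mid s,c)Q(s'\mid s,c)}$. Its row sums lie in $(0,1]$. Consider
$$W(s)=\frac H{H+1}\max_c\Big[-\ln\sum_{s'}\phi(s'\mid s,c)e^{-W(s')}\Big].$$
The right side is a sup-norm contraction that preserves nonnegativity, so there is a solution $W\ge0$. Let $\pi$ be greedy and let $w=W(s^*)=\max W$. For all $s,c$,
$$\sum_{s'}\phi(s'\mid s,c)e^{-W(s')}\ge e^{-(1+1/H)W(s)}\ge e^{-w/H}e^{-W(s)},\tag{2}$$
and the first inequality is an equality when $c=\pi(s)$.

The affinity of any run is at least $\sum_{\text{paths}}(\prod\phi)\,e^{-W(s_H)}$. Applying (2) backward $H$ times bounds this below by $e^{-w}e^{-W(s_0)}\ge e^{-2w}$. Summing out the runs from last to first proves the first claim.

For the second claim, note that $M(s'\mid s)=\phi(s'\mid s,\pi(s))\,e^{(1+1/H)W(s)-W(s')}$ is a stochastic kernel. Start at $s^*$, and let $\tau$ be the smaller of $H$ and the first time with $W(s_t)\le w/2$. The run stopped at $\tau$ has affinity
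$$\mathbb E_M\exp\Big(W(s_\tau)-w-\frac1H\sum_{t<\tau}W(s_t)\Big).$$
If $W(s_\tau)\le w/2$, the exponent is at most $-w/2$. Otherwise $\tau=H$ and every $W(s_t)$ in the sum exceeds $w/2$, which gives the same bound. Completing the run does not increase the affinity. ∎

*Proof of Theorem 2.* Write $A=A(n,H)$. If $\delta=0$ then $A=0$, and if $\delta=1$ then one step has advantage $1$. So assume $0<\delta<1$.

*Case 1: $A\le1/5$.* Take $\theta=2A$. Lemma 4(i) gives $nv\ge A^2/2$, so $128\,nv\ge(8A)^2$. Lemma 4(ii), with $128n$ runs and $\beta=8A$, gives
$$B(128n,H)\ge\frac{40.448\,A}{36+256A^2/3}\ge A .$$

*Case 2: $A>1/5$.* Applying Lemma 5 to an optimal experiment gives $e^{-2nw}\le\sqrt{1-A^2}$. The query $\langle s^*,\pi,128n\rangle$ therefore has affinity at most $e^{-64nw}\le(1-A^2)^{16}$. This is at most $1-A$, because $(1-x)^{15}(1+x)^{16}$ is below $1$ at $x=1/5$ and decreases on $[1/31,1]$. Its advantage is thus at least $A$. ∎

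### A.4 Guarantees from a Fixed Start State

From a fixed start, a run may reach states of far greater value. We handle this by capping the value function.

**Lemma 6.** *Fix rewards $R(s,c)\ge0$, caps $\kappa(s)\ge0$ and a horizon $H$. Put $\gamma=2^{-1/H}$ and $R_t=R(s_t,c_t)$. Let $U$ solve*
$$U(s)=\min\Big\{\kappa(s),\ \max_c\Big[R(s,c)+\gamma\sum_{s'}P(s'\mid s,c)U(s')\Big]\Big\},$$
*and let $\pi$ attain the inner maximum.*

*(i) Under $\pi$, every bounded stopping time $\tau$ satisfies $U(s_0)\le\mathbb E\big[\sum_{t<\tau}R_t+\gamma^\tau\kappa(s_\tau)\big]$.*

*(ii) In any run of length $H$ from $s_0$, let $T$ be the smaller of $H$ and the first time with $U(s_t)=\kappa(s_t)$. Then $\mathbb E\big[\sum_{t<T}R_t+\kappa(s_T)\mathbf 1_{T<H}\big]\le2U(s_0)$.*

*Proof.* A unique solution $U\ge0$ exists by contraction. Under $\pi$, every state satisfies $U(s_t)\le R_t+\gamma\,\mathbb E[U(s_{t+1})\mid\omega_t]$. Iterating to $\tau$ and using $U\le\kappa$ gives (i). Before $T$, the reverse inequality holds for every capability. Iterating to $T$ and using $\gamma^H=1/2$ gives (ii). ∎

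In the next two proofs, fix an arbitrary adaptive run from $s_0$, of length $H$, and put $J=\ell-1$. Thus $2^{-J}\le a$.

*Proof of Theorem 3(1).* For $0<\theta\le1$, use Lemma 6 with $R=r_\theta$ and $\kappa=\theta^2$. Run $\pi$ for $N$ steps, which has advantage at most $b$. Take $\tau$ from Lemma 3 with $\beta=\theta$. Then
$$U(s_0)\le4\theta b+\theta^2(2/\theta+\theta/6)\,b+\gamma^N .$$
Letting $N\to\infty$ gives $U(s_0)\le7\theta b$. For the adaptive run, Lemma 6(ii) provides a stopping time $T_\theta\le H$ with
$$\mathbb E\sum_{t<T_\theta}r_\theta(s_t,c_t)\le14\,\theta b,\qquad\Pr(T_\theta<H)\le14\,b/\theta .$$

For $0\le j\le J$, put $\theta_j=2^{j-J}$ and $\tau_j=\max_{i\le j}T_{\theta_i}$. Put $\tau_{-1}=0$. Segment $j$ consists of the steps $\tau_{j-1}\le t<\tau_j$, all of which precede $T_{\theta_j}$. Apply Lemma 2 at scale $\theta_j$ to this segment whenever $\tau_{j-1}<H$. Otherwise the segment is empty. This gives $\mathbb E\operatorname{adv}_0\le14b+a/4$ and, for $j\ge1$,
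$$\mathbb E\operatorname{adv}_j\le14b+\frac{\theta_j}4\Pr(T_{\theta_{j-1}}<H)\le21b .$$
The segment after $\tau_J$ contributes at most $\Pr(T_{\theta_J}<H)\le14b$. By Lemma 1, the run has advantage at most $a/4+28\ell b$. Taking the supremum over runs gives $a\le a/4+28\ell b$, so $b\ge a/(40\ell)$. ∎

For side effects, a single policy can serve all scales.

*Proof of Theorem 3(2).* Both $a(s)$ and $r_\theta(s,c)$ depend on $s$ only through $z$. Moreover,
$$a(z)\ge\sum_{z'}K(z'\mid z,c)\,a(z')\quad\text{for every }c.\tag{3}$$
To see this, execute $c$, discard the side effect, and continue nearly optimally from $z'$. Since $z'$ has the same law in both models, the advantage is the average of the conditional advantages.

Use Lemma 6 with
$$\kappa(z)=\frac{a(z)}{8\sqrt\ell},\qquad R(z,c)=\frac{r_{\kappa(z)}(z,c)}{\kappa(z)}.$$
Where $\kappa(z)=0$, all profiles at $z$ vanish and we set $R=0$. Then $U$ depends only on $z$, and we choose $\pi$ to do so as well.

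*Step 1: $U(z_0)\le185\,b$.* Run $\pi$ for $N$ steps. The $z$-path has the same law in both models, and given that path the side effects are independent. Let $\alpha_t$ be the conditional TV distance between the laws of the first $t$ side effects. It is nondecreasing and is determined by $z_0,\dots,z_{t-1}$. Also, $\mathbb E\alpha_N$ is the query's advantage, so it is at most $b$.

Let $\tau$ be the smaller of $N$ and the first time with $\alpha_t\ge\kappa(z_t)$. Then $\mathbb E[\gamma^\tau\kappa(z_\tau)]\le b+\gamma^N$. By Lemma 6(i) and $N\to\infty$, it suffices to show $\sum_{t<\tau}R_t\le184\,\alpha_N$ on each path.

Fix the path. By (F3), $R_t\le2\alpha_{t+1}$, so steps with $\alpha_{t+1}=0$ contribute nothing. Group the other steps $t<\tau$ by the power of two $\lambda$ with $\lambda/2<\alpha_{t+1}\le\lambda$. Each group is an interval, and its first step contributes at most $2\lambda$. Any later step in the group has $\kappa(z_t)>\alpha_t>\lambda/2$. If there is such a step, then $\lambda<1/4$, and (F3) gives $R_t\le(2/\lambda)\,r_{\lambda/2}(z_t,c_t)$.

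Consider the nonadaptive experiment that samples the fixed pairs $(z_t,c_t)$ from time $0$ through the end of the group. Its advantage is at most $\lambda$, and its rewards are deterministic. Lemma 3 with $\beta=5\lambda$ and $\theta=\lambda/2$ gives $\Pr(\mathcal X)\le2/5+5\lambda^2/6<1/2$, and hence $\frac12\sum r_{\lambda/2}\le11\lambda^2$. The group therefore contributes at most $2\lambda+44\lambda=46\lambda$. The values $\lambda$ are distinct powers of two below $2\alpha_N$, so they sum to at most $4\alpha_N$. This completes Step 1.

*Step 2: the adaptive run.* Take $T$ from Lemma 6(ii). For $0\le j\le J$, let $\tau_j$ be the smaller of $T$ and the first time with $a(z_t)>2^ja$. Put $\tau_{-1}=0$, and note that $\tau_J=T$. By (3), $a(z_t)$ is a nonnegative supermartingale. Its maximal inequality gives $\Pr(\tau_{j-1}<T)\le2^{1-j}$.

Put $\lambda_j=2^ja/\ell$. For $\tau_{j-1}\le t<\tau_j$ we have $\kappa(z_t)\le\sqrt\ell\,\lambda_j$. By (F3),
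$$r_{\lambda_j}(z_t,c_t)/\lambda_j\le\max\{1,\kappa(z_t)/\lambda_j\}\,R_t\le\sqrt\ell\,R_t .$$
Apply Lemma 2 at scale $\lambda_j$ to this segment whenever $\tau_{j-1}<T$. The segment after $T$ has advantage at most $a(z_T)\mathbf 1_{T<H}$. Lemmas 1 and 6(ii) now give
$$\operatorname{adv}\le\sqrt\ell\;\mathbb E\sum_{t<T}R_t+\sum_{j=0}^J\frac{2^{1-j}\lambda_j}4+8\sqrt\ell\;\mathbb E\big[\kappa(z_T)\mathbf 1_{T<H}\big]\le\frac a2+16\sqrt\ell\,U(z_0).$$
By Step 1 and the supremum over runs, $a\le5920\sqrt\ell\,b$. ∎

### A.5 Separating Examples

In the first example, a memoryless policy must either sample a level very briefly or never advance from it.

*Proof of Theorem 3(3).* Let $L\ge3$ be odd. Take $Z=\{1,\dots,L,\bot\}$, $Y=\{0,1\}$, $s_0=(1,0)$ and $x_j=2^{j-L}/(4L)$. From $\bot$, every outcome is $(\bot,0)$. At level $j$ there are two capabilities.

- *Probe* moves to $\bot$ with probability $L^{-2}$ and otherwise stays at $j$. Independently, it sets $y'=1$ with probability $1/2$ under $P$ and $1/2+x_j$ under $Q$.
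- *Advance* sets $y'=0$ and moves to $j+1$ or $\bot$ with equal probability. Level $L+1$ is read as $\bot$.

*Lower bound on $a$.* At each level, probe $L$ times and then advance. The choices depend only on the $z$-path, so the advantage is the mean TV distance given that path. Consider the event that the run survives all $L$ probes at level $j$ and then advances to $\bot$. Its probability is at least $2^{-j}(1-L^{-2})^{L^2}\ge2^{-j}/4$, and these events are disjoint.

Write $L=2m+1$. The probability that $L$ tosses of a $(1/2+x)$-coin have a majority of heads has derivative
$$L\binom{2m}m4^{-m}(1-4x^2)^m\ge\sqrt{L/2}\,(1-2Lx^2)\ge\sqrt L/2\qquad\Big(0\le x\le\frac1{4L}\Big),$$
where we used $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. On the $j$th event, the conditional distance is therefore at least $\sqrt L\,x_j/2$. Hence
$$a\ge\sum_{j=1}^L\frac{2^{-j}}4\cdot\frac{\sqrt L\,x_j}2=\frac{\sqrt L\,2^{-L}}{32}.$$

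*Upper bound on $b$.* Fix a query and divide its run into levels. Level $j$ is reached with probability at most $2^{1-j}$. Let $N_j$ be the expected number of probes there, given that it is reached. Each probe has KL divergence $-\frac12\ln(1-4x_j^2)\le4x_j^2$. By the chain rule for KL divergence and Pinsker's inequality, that segment has advantage at most $\sqrt{2N_j}\,x_j$.

If $\pi$ advances in at least one of $(j,0)$ and $(j,1)$, then $N_j\le2$. Otherwise $N_j\le L^2$ and no later level is reached, so at most one reachable level is of this kind. Since $2^{1-j}x_j=2^{-L}/(2L)$, Lemma 1 gives
$$b\le\big(2L+\sqrt2\,L\big)\frac{2^{-L}}{2L}\le2\cdot2^{-L}\le\frac{64\,a}{\sqrt L}.$$

Finally, $a\ge2^{-L-5}$ gives $\ell\le L+6\le3L$, so $b\le111\,a/\sqrt\ell$. As $L\to\infty$, the ratio $a/b$ diverges, and part (1) then forces $\ell\to\infty$. ∎

In the second example, evidence appears in transitions and quickly disappears from the state.

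*Proof of Theorem 4.* Equation (1) gives $A(1,H)\le H\delta$, and a one-step run gives $F(H)\ge\delta$.

For the example, take three states and one capability. Under $P$, move uniformly to one of the other two states. Under $Q$, stay in place with probability $1/H$ and otherwise move as under $P$. Staying is impossible under $P$, so $A(1,H)\ge1-(1-1/H)^H\ge1/2$. Every one-step distance is $1/H$.

If the policy stops in some state, the expected number of steps under $P$ is at most $2$. By (1), even the whole transcript then has advantage at most $2/H$. Otherwise, let $d_t$ be the distance between the state laws at time $t$. Any two rows of $P$ are at distance at most $1/2$, so $d_{t+1}\le d_t/2+1/H$ and $d_t\le2/H$. Thus $F(H)\le2/H\le4A(1,H)/H$. ∎

## B Limitations

The results concern two specified models with equal priors. They do not bound the total cost of learning within a large hypothesis class. They also assume Markovian symbolic dynamics, which a coarse representation function may violate.

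CQS works with explicitly listed states, and its count of MDP solves treats the rewards and solutions as exact. Theorem 3 places no limit on the query's horizon. The constants have not been optimized, and we report no experiments.
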